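\documentclass[aps,prl,reprint]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[mathscr]{euscript}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\I}{\mathbf 1}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle #1|}
\newcommand{\ddk}{\frac{\mathrm d}{\mathrm d\kappa}}
\def\A{\mathsf{A}}
\def\B{\mathsf{B}}
\def\F{\mathsf{F}}
\def\R{\mathsf{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Proof of Petz--R\'enyi Superadditivity\\ for Entanglement-Assisted Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

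\begin{abstract}
The Petz--R\'enyi information of a quantum channel determines its entanglement-assisted random-coding exponent. Cheng and Berta proved that it is strictly superadditive, at every order $0<\alpha<1$, for single-heavy Fourier measurements in dimension $d\geq3$ and for amplitude damping with parameter $0<\gamma<1$. We give a short proof of both theorems over their full parameter ranges, with a classically correlated witness. For these channels, optimality of a one-copy input imposes an equation $(2-\alpha)u-(1-\alpha)v=1$ on two explicit numbers. Additivity would impose the same equation on $u^2$ and $v^2$. This forces $u=v=1$, which is excluded in a few lines for each family. No channel-specific two-copy calculation is needed. For the measurements, the scalar Jensen inequality also replaces the Lieb--Ando theorem.
\end{abstract}

\maketitle

\section{Introduction}

Two independent classical channels used together have a capacity equal to the sum of their capacities~\cite{Sha48}. Gallager proved the same additivity for the R\'enyi information behind his random-coding bound~\cite{Gal65}. His argument is brief. The conditions for an optimal input distribution are multiplicative, so a product of optimal inputs is again optimal.

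For quantum channels, additivity fails for the Holevo information~\cite{Has09} and for the quantum capacity~\cite{SY08}. It returns when sender and receiver share unlimited entanglement: the capacity is then the channel mutual information $I_1(\mathscr N)$, which is additive~\cite{BSST02}. The sandwiched R\'enyi versions of $I_1$ are additive too, as Gupta and Wilde showed for orders above one~\cite{GW15} and Li and Xu for orders in $[\frac12,1)$~\cite{LX26}.

Below capacity, however, the random-coding bound of Cheng and Liu~\cite{CL25} involves the Petz--R\'enyi information $I_\alpha(\mathscr N)$. Girardi \emph{et al.} had found nonadditivity for a related zero-rate quantity~\cite{GOR25}. Cheng and Berta~\cite{CB26} then proved that $I_\alpha$ is strictly superadditive, for all $0<\alpha<1$, on two families of channels. They use the Lieb--Ando theorem to find a diagonal one-copy optimizer, and perturb its tensor square while keeping both marginals fixed. For each family separately, they differentiate the two-copy objective, reduce the derivative to minus a square, and show that the square is nonzero.

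Here we give a shorter proof of both results. The examples, and the idea of a first-order diagonal perturbation of the product optimizer, are those of Ref.~\cite{CB26}. We change the perturbation: we add weight to a single basis vector and renormalize. One copy and two copies are then covered by the same application of the product rule, carried out once for both families. The outcome shows where Gallager's argument breaks down. The quantum optimality condition is a \emph{difference} of two multiplicative terms.

\section{Error Exponent and\\ Petz--R\'enyi Information}

Let $\mathscr N_{\A\to\B}$ be a channel between finite-dimensional systems, and fix $0<\alpha<1$. For an input $\rho\geq0$ with purification $\psi_{\R\A}$, set $\omega_{\R\B}=(\mathrm{id}\otimes\mathscr N)(\psi_{\R\A})$ and
\begin{align}
 T(\rho)=\Tr_{\R}\big[\omega_{\R}^{1-\alpha}\omega_{\R\B}^{\alpha}\big],
 \quad
 Q(\rho)=\Tr\big[T(\rho)^{1/\alpha}\big].
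 \label{eq:TQ}
\end{align}
With $D_\alpha$ the Petz--R\'enyi divergence~\cite{Pet86}, the channel information is
\begin{align}
 I_\alpha(\mathscr N)
 &=\max_{\rho}\min_{\sigma}D_\alpha(\omega_{\R\B}\Vert\omega_{\R}\otimes\sigma_{\B})\notag\\
 &=\frac{\alpha}{\alpha-1}\log\min_\rho Q(\rho),
 \label{eq:I}
\end{align}
where $\rho$ and $\sigma$ range over states. The second line is the quantum Sibson identity~\cite{SW13,HT16}. We call a state \emph{optimal} if it minimizes $Q$ over all states. The random-coding exponent at rate $R$ is
\begin{align}
 E_{\mathrm r}(R;\mathscr N)=\sup_{1/2\leq\alpha<1}\frac{1-\alpha}{\alpha}\big[I_\alpha(\mathscr N)-R\big].
 \label{eq:Er}
\end{align}

Because $Q$ is multiplicative on product inputs, two-copy additivity comes down to one question:
\begin{align}
 \textit{If $\rho$ is optimal, is $\rho\otimes\rho$ optimal for $\mathscr N^{\otimes2}$?}
 \tag{Q}\label{eq:question}
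\end{align}
We first write $T$ in a form that is easy to differentiate.

\begin{lemma}[Kraus formula]\label{lem:kraus}
Let $\rho\geq0$, and let $\{L_k\}$ be Kraus operators of $\mathscr N$ with $\Tr[L_k\rho L_l^\dagger]=q_k\delta_{kl}$. Then
\begin{align}
 T(\rho)=\sum_{k:\,q_k>0}T_k,
 \qquad
 T_k=q_k^{\alpha-1}L_k\,\rho^{2-\alpha}L_k^\dagger.
 \label{eq:kraus}
\end{align}
\end{lemma}

Fix an orthonormal input basis $\{\ket j\}$ and put $P=\ket0\!\bra0$. Call a family of nonzero Kraus operators \emph{adapted} if, for each $j$, the vectors $L_k\ket j$ are pairwise orthogonal. An adapted family satisfies the hypothesis of Lemma~\ref{lem:kraus} for every diagonal $\rho$, and tensor products of adapted families are adapted.

\begin{proposition}[One-copy test]\label{prop:test}
Suppose that $\mathscr N$ has adapted Kraus operators and an optimal state $\rho$ that is diagonal and has full rank. Write $t=\bra0\rho\ket0$, $T=T(\rho)$, $Q=Q(\rho)$, and
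\begin{align}
 X&=\sum_k\Big(\frac{t}{q_k}\Big)^{1-\alpha}L_kPL_k^\dagger,
 &u&=\frac{\Tr[T^{\frac1\alpha-1}X]}{Q},\label{eq:X}\\
 Y&=\sum_k\frac{\|L_k\ket0\|^2}{q_k}\,T_k,
 &v&=\frac{\Tr[T^{\frac1\alpha-1}Y]}{Q}.\label{eq:Y}
\end{align}
If $(u,v)\neq(1,1)$, then $I_\alpha(\mathscr N^{\otimes2})>2I_\alpha(\mathscr N)$. For all sufficiently small $\kappa>0$, the diagonal state
\begin{align}
 \frac{\rho\otimes\rho+\kappa\ket{00}\!\bra{00}}{1+\kappa}
 \label{eq:witness}
\end{align}
witnesses the strict inequality.
\end{proposition}

\noindent Both statements are proved in Appendix~\ref{app:properties}.

\section{Strict Superadditivity}

\emph{Fourier measurements.} For $1/d<\lambda<1$, put $c=\frac{1-\lambda}{(d-1)\lambda}\in(0,1)$ and, for $y=0,\dots,d-1$,
\begin{align}
 \ket{\phi_y}=\frac1{\sqrt d}\Big(\ket0+\sqrt c\sum_{j=1}^{d-1}\mathrm e^{2\pi\mathrm i jy/d}\ket j\Big).
\end{align}
The single-heavy Fourier measurement $\mathscr M$ of Ref.~\cite{CB26} is the quantum-classical channel on $\mathbb C^d$ with effects
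\begin{align}
 M_y=\ket{\phi_y}\!\bra{\phi_y},
 \qquad
 M_\infty=(1-c)(\I-P).
 \label{eq:povm}
\end{align}

\begin{theorem}[Measurement channels; Cheng--Berta]\label{thm:fourier}
If $d\geq3$, $1/d<\lambda<1$ and $0<\alpha<1$, then
\begin{align}
 I_\alpha(\mathscr M^{\otimes2})>2I_\alpha(\mathscr M),
\end{align}
with a diagonal two-copy input as witness.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:fourier}.

\emph{Amplitude damping.} The channel $\mathscr N_\gamma$ has Kraus operators
\begin{align}
 L_0=P+\sqrt{1-\gamma}\,\ket1\!\bra1,
 \qquad
 L_1=\sqrt\gamma\,\ket0\!\bra1.
 \label{eq:ad}
\end{align}

\begin{theorem}[Amplitude damping; Cheng--Berta]\label{thm:ad}
If $0<\gamma<1$ and $0<\alpha<1$, then
\begin{align}
 I_\alpha(\mathscr N_\gamma^{\otimes2})>2I_\alpha(\mathscr N_\gamma),
\end{align}
with a diagonal two-copy input as witness.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:ad}.

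The mechanism is the same in both cases. If we add $\kappa P^{\otimes n}$ to $\rho^{\otimes n}$ and renormalize, then $\alpha\ln Q$ has initial slope
\begin{align}
 g_n=(2-\alpha)u^n-(1-\alpha)v^n-1.
 \label{eq:gn}
\end{align}
Optimality of $\rho$ gives $g_1=0$, and a positive answer to \eqref{eq:question} would give $g_2=0$. The only common solution is $u=v=1$. For the measurement this requires both $t=1/d$ and $t=1/2$. For amplitude damping it requires $q_0=\gamma t$, whereas $q_0>t$.

As in Ref.~\cite{CB26}, each channel $\mathscr N$ in these theorems therefore satisfies
\begin{align}
 E_{\mathrm r}(2R;\mathscr N^{\otimes2})>2E_{\mathrm r}(R;\mathscr N)
 \quad\text{for }R<I_1(\mathscr N).
\end{align}
Indeed, $I_\alpha\to I_1$ as $\alpha\to1$~\cite{CMW16}, so the continuous function of $\alpha$ in \eqref{eq:Er} is positive near $1$ and tends to zero there. Its supremum is thus attained at some $\alpha<1$, where the theorems apply.

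\section{Discussion}

The input enters \eqref{eq:kraus} twice, through $\rho^{2-\alpha}$ and through the weights $q_k^{\alpha-1}$. The numbers $u$ and $v$ record these two responses. For a classical channel, with Kraus operators $\sqrt{W(y|x)}\,\ket y\!\bra x$, one has $X=Y$. The optimality condition then reads $u=1$ and survives squaring, as in Gallager's proof. When the responses differ, it does not survive.

The closest precursor of \eqref{eq:gn} is the factorized first variation computed for amplitude damping in Appendix~D of Ref.~\cite{CB26}. Proposition~\ref{prop:test} replaces both that computation and the separate one over the four outcome types of $\mathscr M^{\otimes2}$. It also shortens the last step. Since additivity fixes the values of $u$ and $v$, we need neither the derivative at the uniform input nor the determinant calculation that Ref.~\cite{CB26} uses to exclude a vanishing slope.

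Given \eqref{eq:I}, our proof of Theorem~\ref{thm:fourier} uses only linear algebra, calculus and the scalar Jensen inequality. Theorem~\ref{thm:ad} also uses data processing for $D_\alpha$, once, to find a diagonal optimal state. Appendix~\ref{app:variants} recovers the fixed-marginal witnesses of Ref.~\cite{CB26} and covers the orders $1<\alpha<2$.

\onecolumngrid
\appendix
\setcounter{secnumdepth}{2}

\section{Definitions and Notation}\label{app:definitions}

Powers of positive operators are taken on their supports. For states $\omega$ and $\tau$, the divergence $D_\alpha(\omega\Vert\tau)=\frac1{\alpha-1}\log\Tr[\omega^\alpha\tau^{1-\alpha}]$ is nonnegative and vanishes only when $\omega=\tau$. The Sibson identity \cite[Eq.~(3.10)]{HT16} says that, for each input state $\rho$,
\begin{align}
 \min_\sigma D_\alpha(\omega_{\R\B}\Vert\omega_{\R}\otimes\sigma_{\B})=\frac{\alpha}{\alpha-1}\log Q(\rho),
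 \qquad\text{with minimizer }\sigma=\frac{T(\rho)^{1/\alpha}}{Q(\rho)}.
 \label{eq:sibson}
\end{align}

By \eqref{eq:TQ}, $T$ and $Q$ are independent of the purification, continuous in $\rho$, and multiplicative for product inputs to product channels. Also $Q(s\rho)=s^{1/\alpha}Q(\rho)$ for $s>0$.

For a nonconstant channel, \emph{no pure state is optimal}. A pure input makes $\omega_{\R\B}$ a product, so \eqref{eq:sibson} is zero. The maximally mixed input gives the Choi state, which is not a product, so \eqref{eq:sibson} is positive.

\section{Properties of the Petz--R\'enyi Information}\label{app:properties}

Lemma~\ref{lem:kraus} is the familiar calculation behind the duality of the Petz orders $\alpha$ and $2-\alpha$ \cite[Lemma~6]{HT16}. An equivalent identity for Choi operators occurs in the convexity proof of Ref.~\cite{CB26}.

\begin{proof}[Proof of Lemma~\ref{lem:kraus}]
Write $\kket L=\sum_j\ket j_{\R}\otimes L\ket j$, so that $(S^\top\otimes\I)\kket L=\kket{LS}$ and $\Tr_{\R}\kket L\bbra K=LK^\dagger$. The purification $\kket{\sqrt\rho}$ gives $\omega_{\R}=\rho^\top$ and $\omega_{\R\B}=\sum_k\kket{L_k\sqrt\rho}\bbra{L_k\sqrt\rho}$. These vectors are orthogonal with squared norms $q_k$, so raising $\omega_{\R\B}$ to the power $\alpha$ multiplies each nonzero term by $q_k^{\alpha-1}$. Multiplying by $\omega_{\R}^{1-\alpha}$ and tracing out $\R$ gives \eqref{eq:kraus}.
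\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
For $n\in\{1,2\}$ and $|\kappa|<t^n$, the operator $\rho_n(\kappa)=\rho^{\otimes n}+\kappa P^{\otimes n}$ is diagonal and positive, with trace $1+\kappa$. Lemma~\ref{lem:kraus} applies to it with the Kraus operators $L_{k_1}\otimes\dots\otimes L_{k_n}$ and the weights $q_{\mathbf k}(\kappa)=\prod_iq_{k_i}+\kappa\prod_i\|L_{k_i}\ket0\|^2$. At $\kappa=0$,
\begin{align}
 \ddk\rho_n(\kappa)^{2-\alpha}=(2-\alpha)\big(t^{1-\alpha}P\big)^{\otimes n},
 \qquad
 \ddk\ln q_{\mathbf k}(\kappa)=\prod_{i=1}^n\frac{\|L_{k_i}\ket0\|^2}{q_{k_i}}.
\end{align}
Both expressions factor over the copies. The product rule in \eqref{eq:kraus} therefore gives
\begin{align}
 \ddk T(\rho_n(\kappa))\Big|_{\kappa=0}=(2-\alpha)X^{\otimes n}-(1-\alpha)Y^{\otimes n}.
\end{align}
Now use $\alpha\,\mathrm d\Tr[S^{1/\alpha}]=\Tr[S^{1/\alpha-1}\,\mathrm dS]$ at $S=T^{\otimes n}$. Normalizing the input subtracts $\ln(1+\kappa)$ from $\alpha\ln Q$, so
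\begin{align}
 g_n\coloneqq\ddk\,\alpha\ln Q\Big(\frac{\rho_n(\kappa)}{1+\kappa}\Big)\Big|_{\kappa=0}
 =(2-\alpha)u^n-(1-\alpha)v^n-1.
\end{align}
Since $\rho$ is optimal and $\kappa$ may have either sign, $g_1=0$. With $\delta=u-v$, this says that $u=1-(1-\alpha)\delta$ and $v=1-(2-\alpha)\delta$. Substitution gives
\begin{align}
 g_2=-(1-\alpha)(2-\alpha)\,\delta^2.
 \label{eq:g2}
\end{align}
If $(u,v)\neq(1,1)$, then $\delta\neq0$ and $g_2<0$. For small $\kappa>0$, the objective at \eqref{eq:witness} is therefore below $Q(\rho\otimes\rho)=Q(\rho)^2$. The claim follows from \eqref{eq:I}.
\end{proof}

\section{Strict Superadditivity: Fourier Measurements}\label{app:fourier}

\subsection{A diagonal optimal state}

Let $\rho$ be any state, and put
\begin{align}
 t=\bra0\rho\ket0,\qquad
 r=\frac{1-t}{d-1},\qquad
 \ell=t+c(1-t),\qquad
 h=t^{2-\alpha}+c(1-t)\,r^{1-\alpha}.
 \label{eq:scalars}
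\end{align}
Choose an orthonormal basis $e_1,\dots,e_{d-1}$ of $\ket0^\perp$ with $\bra{e_i}\rho\ket{e_j}=p_j\delta_{ij}$. Lemma~\ref{lem:kraus} applies to the Kraus operators $\ket y\!\bra{\phi_y}$ and $\sqrt{1-c}\,\ket\infty\!\bra{e_j}$. With $q_y=\bra{\phi_y}\rho\ket{\phi_y}$ and $h_y=\bra{\phi_y}\rho^{2-\alpha}\ket{\phi_y}$, it gives
\begin{align}
 Q(\rho)=\sum_{y=0}^{d-1}q_y\Big(\frac{h_y}{q_y}\Big)^{1/\alpha}
 +(1-c)\Big(\sum_{j=1}^{d-1}p_j^{\alpha-1}\bra{e_j}\rho^{2-\alpha}\ket{e_j}\Big)^{1/\alpha}.
 \label{eq:Qfourier}
\end{align}
Terms with $p_j=0$ or $q_y=0$ are omitted; note that $q_y=0$ implies $h_y=0$.

Jensen's inequality gives $\bra e\rho^{2-\alpha}\ket e\geq\bra e\rho\ket e^{2-\alpha}$ for every unit vector $e$. Hence the sum over $j$ in \eqref{eq:Qfourier} is at least $\sum_jp_j=1-t$. Since $\sum_y\ket{\phi_y}\!\bra{\phi_y}=P+c(\I-P)$, we also have
\begin{align}
 \sum_yq_y=\ell,
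 \qquad
 \sum_yh_y\geq t^{2-\alpha}+c\sum_jp_j^{2-\alpha}\geq t^{2-\alpha}+c(d-1)r^{2-\alpha}=h.
\end{align}
Applying Jensen's inequality to $x^{1/\alpha}$ with the weights $q_y/\ell$, we obtain
\begin{align}
 Q(\rho)\geq f(t)\coloneqq\ell^{1-1/\alpha}h^{1/\alpha}+(1-c)(1-t)^{1/\alpha}.
 \label{eq:f}
\end{align}
Every step is an equality for $\rho_t=\diag(t,r,\dots,r)$, where $e_j=\ket j$, $q_y=\ell/d$ and $h_y=h/d$. Thus $\rho_t$ is optimal whenever $t$ minimizes $f$ on $[0,1]$.

Fix such a $t$. Then $t\neq1$, because no pure state is optimal. Also $t\neq0$, because $\ell^{1-1/\alpha}$, $h$ and $1-t$ all strictly decrease near $0$; here $\ell'=1-c$ and $h'=(2-\alpha)(t^{1-\alpha}-cr^{1-\alpha})$. So $\rho_t$ has full rank.

\subsection{Applying the test}

\begin{proof}[Proof of Theorem~\ref{thm:fourier}]
With $e_j=\ket j$ the Kraus operators above are adapted, so Proposition~\ref{prop:test} applies to $\rho_t$. The residual Kraus operators annihilate $\ket0$ and contribute to neither $X$ nor $Y$. Put $m=h/\ell$ and $\Pi=\sum_{y=0}^{d-1}\ket y\!\bra y$. Then \eqref{eq:kraus}, \eqref{eq:X} and \eqref{eq:Y} give $\Pi T=m(\ell/d)^\alpha\Pi$, $Y=\Pi T/\ell$ and $X=(t^{1-\alpha}/m)Y$. Therefore
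\begin{align}
 u=\frac{t^{1-\alpha}}{m}\,v,
 \qquad
 v=\frac{m^{1/\alpha}}{Q},
 \qquad
 Q=\ell\,m^{1/\alpha}+(1-\ell)(1-t)^{(1-\alpha)/\alpha},
 \label{eq:uvfourier}
\end{align}
where the last equation is $Q=f(t)$ with $1-\ell=(1-c)(1-t)>0$.

Suppose that $u=v=1$. The first equation gives $m=t^{1-\alpha}$, and the other two give $m=(1-t)^{1-\alpha}$. Hence $t=1/2$. But by \eqref{eq:scalars}, $m$ is an average of $t^{1-\alpha}$ and $r^{1-\alpha}$ with positive weights. So $m=t^{1-\alpha}$ also forces $r=t$, that is, $t=1/d$. This contradicts $d\geq3$.
\end{proof}

\section{Strict Superadditivity: Amplitude Damping}\label{app:ad}

\subsection{A diagonal optimal state}

We use data processing~\cite{Pet86}: for $\alpha\in(0,1)\cup(1,2]$, applying a channel to both arguments of $D_\alpha$ cannot increase it. The following symmetrization is standard; see Ref.~\cite{TWW17} and \cite[Lemma~II.3]{LKDW18}.

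The Kraus operators \eqref{eq:ad} are adapted, and $\mathscr N_\gamma$ commutes with conjugation by $Z=\diag(1,-1)$. Let $\ket\psi_{\R\A}$ purify a state $\rho$. Its diagonal part $\bar\rho=\frac12(\rho+Z\rho Z)$ is purified by $(\ket0_{\F}\ket\psi+\ket1_{\F}Z_{\A}\ket\psi)/\sqrt2$. Call the resulting output $\bar\omega_{\F\R\B}$. By \eqref{eq:kraus}, the minimizer $\sigma\propto T(\bar\rho)^{1/\alpha}$ in \eqref{eq:sibson} is diagonal.

Measure $\F$, apply $Z_{\B}$ if the outcome is $1$, and discard $\F$. This maps $\bar\omega_{\F\R\B}$ to $\omega_{\R\B}$ and $\bar\omega_{\F\R}\otimes\sigma$ to $\omega_{\R}\otimes\sigma$. Hence
\begin{align}
 \frac{\alpha}{\alpha-1}\log Q(\bar\rho)
 =D_\alpha(\bar\omega_{\F\R\B}\Vert\bar\omega_{\F\R}\otimes\sigma)
 \geq D_\alpha(\omega_{\R\B}\Vert\omega_{\R}\otimes\sigma)
 \geq\frac{\alpha}{\alpha-1}\log Q(\rho).
\end{align}
So some $\diag(t,1-t)$ is optimal. It is not pure, so $0<t<1$.

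\subsection{Applying the test}

\begin{proof}[Proof of Theorem~\ref{thm:ad}]
At this state, $q_1=\gamma(1-t)>0$ and $q_0=1-q_1>t$. Since $L_0\ket0=\ket0$ and $L_1\ket0=0$, we have $X=(t/q_0)^{1-\alpha}P$ and $Y=T_0/q_0$. Moreover $T_1=q_1\gamma^{\alpha-1}P$. Thus
\begin{align}
 T=q_0Y+q_1\Big(\frac{q_0}{\gamma t}\Big)^{1-\alpha}X,
 \qquad\text{and so}\qquad
 1=q_0\,v+q_1\Big(\frac{q_0}{\gamma t}\Big)^{1-\alpha}u,
\end{align}
on taking the trace against $T^{1/\alpha-1}/Q$. If $u=v=1$, then $q_0=\gamma t$, contradicting $q_0>t$. Proposition~\ref{prop:test} completes the proof.
\end{proof}

\section{Other Witnesses and Orders}\label{app:variants}

Neither remark is needed for Theorems~\ref{thm:fourier} and~\ref{thm:ad}.

\begin{remark}[Fixed marginals]
In Proposition~\ref{prop:test}, put $\Delta=P-\rho$. The tangent to \eqref{eq:witness} at $\kappa=0$ is
\begin{align}
 P\otimes P-\rho\otimes\rho=\Delta\otimes\Delta+\Delta\otimes\rho+\rho\otimes\Delta.
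\end{align}
By \eqref{eq:kraus}, $Q$ is differentiable on positive definite diagonal inputs. Its derivatives in the last two directions vanish, because $Q$ is multiplicative and $\rho$ is optimal. Hence $\rho\otimes\rho+\kappa\,\Delta\otimes\Delta$ has the same negative slope \eqref{eq:g2}, and is also a witness for small $\kappa>0$. For both families this is the path of Ref.~\cite{CB26}, with $\kappa$ rescaled by $(1-t)^2$.
\end{remark}

\begin{remark}[Orders $1<\alpha<2$]
Cheng and Berta state that their argument extends to these orders, and ours does too. Now \eqref{eq:sibson} and Lemma~\ref{lem:kraus} still hold, but an optimal state \emph{maximizes} $Q$. The functions $x^{2-\alpha}$ and $x^{1/\alpha}$ are concave, so the inequalities leading to \eqref{eq:f} all reverse. The symmetrization in Appendix~\ref{app:ad} is unchanged.

For each family the problem thus reduces to maximizing a continuous function of $t\in[0,1]$. Pure states are excluded as before, and $t=0$ is excluded for the measurement because $f'(0^+)=+\infty$. At an interior maximizer $T$ is positive definite, so the differentiation in Appendix~\ref{app:properties} remains valid. Both exclusions of $u=v=1$ used only $\alpha\neq1$. Then \eqref{eq:g2} gives $g_2>0$, which is the required sign. So Theorems~\ref{thm:fourier} and~\ref{thm:ad} also hold for $1<\alpha<2$.
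\end{remark}

\end{document}
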